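# A Tight Guarantee for Basestock Policies in Risk-Averse Inventory Control with Independent Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-item, multi-period inventory control when the total overage and underage cost is judged by its average over the worst fraction $a$ of outcomes. We assume that periods are independent, that there are no fixed ordering costs, and that each constraint bounds the difference of two stock positions. This allows item capacities but not a shared budget. We show that: (a) the median stock positions of any adaptive policy define a basestock policy that loses at most the factor $\rho(a)=\sum_{k\ge0}\min(1,2^{-k}/a)\le\log_2(4/a)$, whatever the horizon and the number of items, (b) for general monotone overage and underage costs, $\rho(a)$ is exactly the worst-case loss of the best basestock policy, (c) for linear costs with positive rates, one linear program built on polynomially many historical trajectories comes within $(1+\epsilon)\rho(a)$ of the best adaptive policy with high probability, and (d) for independent backlogged items with linear costs and no capacities or lead times, the worst-case loss has the smaller order $\log(1/a)/\log\log(1/a)$.

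## 1 Introduction

Bertsimas and Thiele [3] proposed that a risk-averse inventory manager discard her most favorable historical scenarios and optimize the average of the rest. The method needs no fitted distribution and no utility function, and it leads to linear programs. Its criterion, the one-sided trimmed mean, is the sample version of conditional value-at-risk (CVaR) [18]. For several periods, the program in [3] selects one vector of orders common to all scenarios, and its first order is interpreted as a basestock decision. A basestock *policy* is a different object, as Bienstock and Özbay [5] have emphasized in robust optimization, since its orders respond to demand. Two questions therefore remain. How good are basestock policies for a decision-maker who trims? Can a linear program find good ones from the data?

Dynamic programming does not settle these questions. Basestock policies are optimal for a single item under exponential utility (Bouakiz and Sobel [6]) and under nested coherent risk measures (Ahmed et al. [1]). For other preferences the optimal levels depend on accumulated wealth (Chen et al. [7]), and the CVaR of total cost likewise requires an enlarged state (Bäuerle and Ott [2]). With many items the criterion also couples all the stocks, so the dimension of the dynamic program grows with the assortment.

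The approximation literature mostly concerns expected cost. Examples are the balancing policies of Levi et al. [14, 16] and the network guarantees of Huh et al. [11], DeValve and Myles [8] and Hu [10]. The same is true of the sampling results of Levi et al. [15] and Xie et al. [20]. Jiang et al. [12] give data-driven guarantees for a risk-averse multi-period model, to our knowledge under a nested criterion. Besbes and Rieger [4] study the single-period problem when the randomness of the sample is included in the risk. For the CVaR of total cost, we know of no earlier bound comparing basestock policies with the adaptive optimum, other than a risk-neutral bound multiplied by $1/a$.

We make four contributions.

1. We replace any adaptive policy by the basestock policy whose levels are the medians of its stock positions. For all $a$ simultaneously, the trimmed cost grows by at most $\rho(a)\le\log_2(4/a)$. For example, $\rho(0.05)=6.25$ and $\rho(0.01)<8.6$.

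2. We prove that $\rho(a)$ is the exact worst case for every $a$, over networks with monotone overage and underage costs. The extremal instances use step costs, or linear costs with integer levels.

3. For linear costs with positive rates, we obtain the guarantee, up to $1+\epsilon$, from one linear program on historical trajectories. The sample size is polynomial in the number of decisions, the cost ratios, $1/a$ and $1/\epsilon$. It does not depend on the demand distribution.

4. We determine the order of the loss in multi-period newsvendor models with linear costs. It is $\log(1/a)$ with capacities and correlated items. It is $\log(1/a)/\log\log(1/a)$ for independent backlogged items without capacities or lead times.

Periods are assumed independent, but demands within a period may be arbitrarily dependent. Shared budgets and fixed ordering costs are not covered. The multiplicative bounds concern overage and underage cost, and for profit we obtain an additive bound.

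**Structure of the paper:** Section 2 sets up the model. Section 3 proves the upper and lower bounds, and Section 4 gives the data-driven program. Section 5 treats specific inventory models, and Section 6 concludes.

## 2 The Framework

### 2.1 Trimmed Cost

For a random cost $X\ge0$ and any $a>0$, let

$$\mathrm{CVaR}_a(X)=\min_{\lambda\ge0}\Big\{\lambda+\frac1aE(X-\lambda)^+\Big\}.\tag{1}$$

Let $q_X$ be the decreasing quantile function of $X$ on $(0,1)$, extended by zero. The following identities are standard:

$$\mathrm{CVaR}_a(X)=\frac1a\int_0^aq_X(r)\,dr=\int_0^\infty\min\Big(1,\frac{P(X>x)}a\Big)dx.\tag{2}$$

For $a\le1$ this is the mean of the worst fraction $a$ of outcomes, so the trimming factor of [3] is $\alpha=1-a$. For $a\ge1$ it equals $E[X]/a$, an extension that is convenient in proofs. The functional is monotone, positively homogeneous and subadditive, and

$$\mathrm{CVaR}_r(X)\le\min(1,1/r)\,\mathrm{CVaR}_a(X)\qquad\text{for } a\le1,\ r\ge a.\tag{3}$$

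For $a\le 1$ it extends to integrable variables of either sign by letting $\lambda$ range over $\mathbb R$. Its link with risk preferences is the following classical result, stated here for costs.

**Theorem 2.1 (Levy and Kroll [17])** *Let $X$ and $Y$ be integrable. Then $Ef(X)\le Ef(Y)$ for every increasing convex $f$ if and only if $\mathrm{CVaR}_a(X)\le\mathrm{CVaR}_a(Y)$ for every $a\in(0,1]$.*

### 2.2 Inventory Networks

Let $\xi_1,\dots,\xi_T$ be independent shocks, where $\xi_t$ contains everything revealed in period $t$. We write $\xi_{>t}=(\xi_{t+1},\dots,\xi_T)$.

The decision-maker chooses real stock positions $y_1,\dots,y_n$ in this order. We call their indices *nodes*. Node $v$ is decided after observing $\xi_1,\dots,\xi_{t(v)}$, where $t(v)$ is nondecreasing in $v$. A dummy node has $y_0=0$ and $t(0)=0$. The constraints are

$$y_v^{\min}:=\max_{u<v}(y_u-d_{uv})\ \le\ y_v\ \le\ \min_{u<v}(y_u+e_{uv})=:y_v^{\max}.\tag{4}$$

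Here $d_{uv}$ and $e_{uv}$ are functions of $\xi_{t(u)+1},\dots,\xi_{t(v)}$ with values in $\mathbb R\cup\{+\infty\}$. An infinite value means that the constraint is absent. We assume that $y_v^{\min}\le y_v^{\max}$ whenever the earlier decisions are feasible.

The total cost is

$$C=\sum_{v=1}^n\big[H_v(y_v)+B_v(y_v)\big].$$

The overage cost $H_v$ is nondecreasing and the underage cost $B_v$ is nonincreasing. Both are finite and nonnegative, and both may depend on $\xi_{>t(v)}$. Costs are called *linear* if

$$H_v(y)=h_v(y-\Delta_v)^+,\qquad B_v(y)=b_v(\Delta_v-y)^+,$$

where $h_v,b_v\ge0$ are constants and $\Delta_v$ is a function of $\xi_{>t(v)}$.

A *policy* $\pi$ chooses each $y_v$ feasibly as a function of $\xi_1,\dots,\xi_{t(v)}$ and an independent random seed. Its cost is $C^\pi$, and we let $\mathrm{OPT}_a=\inf_\pi\mathrm{CVaR}_a(C^\pi)$.

**The multi-period newsvendor model:** The main example has one node for each item $i$ and period $t$, decided before the demand $D_{it}$ is seen. With backlogging and an order capacity $U_{it}\in[0,\infty]$, the constraints are

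$$y_{i,t-1}-D_{i,t-1}\le y_{it}\le y_{i,t-1}-D_{i,t-1}+U_{it}.\tag{5}$$

Initial stocks enter through node $0$. Costs are linear with $\Delta_{it}=D_{it}$, or with $\Delta_{it}$ equal to the lead-time demand if there is a lead time.

In Section 4.3 of [3] there is one uncapacitated item. The profit there equals a policy-independent random term minus such a cost, once the purchase cost of the final inventory is absorbed into the last period's rates.

### 2.3 Basestock Policies and Their Envelopes

The *basestock policy* with levels $\mathbf S\in\mathbb R^n$ chooses the feasible position closest to its level:

$$y_v=\min\{\max\{S_v,y_v^{\min}\},\,y_v^{\max}\}.$$

Its cost $C(\mathbf S)$ need not be convex in $\mathbf S$, even for linear costs. We therefore bound its positions by two *envelopes*, each of which keeps only one side of (4). Set $\overline y_0=\underline y_0=S_0=0$ and

$$\overline y_v=\max\Big\{S_v,\max_{u<v}(\overline y_u-d_{uv})\Big\},\qquad \underline y_v=\min\Big\{S_v,\min_{u<v}(\underline y_u+e_{uv})\Big\}.\tag{6}$$

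The policy satisfies $\min\{S_v,y_v^{\max}\}\le y_v\le\max\{S_v,y_v^{\min}\}$, so induction gives $\underline y_v\le y_v\le\overline y_v$. On every trajectory, therefore,

$$C(\mathbf S)\le\overline C(\mathbf S):=\sum_v\big[H_v(\overline y_v)+B_v(\underline y_v)\big].\tag{7}$$

Let $d^*_{uv}$ be the least total $d$-length of an increasing path from $u$ to $v$, with $d^*_{vv}=0$. Define $e^*_{uv}$ in the same way. Both are functions of $\xi_{>t(u)}$. Unrolling (6) gives

$$\overline y_v=\max_{0\le u\le v}(S_u-d^*_{uv}),\qquad\underline y_v=\min_{0\le u\le v}(S_u+e^*_{uv}).\tag{8}$$

Chaining (4) shows that every policy satisfies

$$y_u-d^*_{uv}\le y_v\le y_u+e^*_{uv}\qquad\text{for }u\le v.\tag{9}$$

## 3 The Price of Basestock Policies

The *price* of basestock policies in a class of instances is the supremum of

$$\inf_{\mathbf S}\mathrm{CVaR}_a(C(\mathbf S))\big/\mathrm{OPT}_a$$

over the instances with $0<\mathrm{OPT}_a<\infty$. We prove that, for the networks of Section 2.2 and $a\in(0,1]$, the price is

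$$\rho(a)=\sum_{k\ge0}\min(1,2^{-k}/a).$$

Write $m=\lceil\log_2(1/a)\rceil$ and $r=2^ma\in[1,2)$. Then $\rho(a)=m+2/r$. Since $\log_2r+2/r\le2$ on $[1,2]$, we have $\rho(a)\le\log_2(4/a)$, with equality when $1/a$ is a power of two.

### 3.1 The Upper Bound

The proof combines two classical devices. One is the use of medians in Lévy's maximal inequality. The other is the stopping argument behind the Garsia–Neveu inequality [9], which we run backward in time in the following form.

**Lemma 3.1** *Let $\mathcal G_0\supseteq\dots\supseteq\mathcal G_n$ be $\sigma$-fields and let $0<\eta<1$. Suppose that $M_u$ is finite and $\mathcal G_u$-measurable, that $0\le R_u\le M_u$, and that $E[R_u\mid\mathcal G_u]\le\eta M_u$. Put $X=\sum_uM_u$ and $R=\sum_uR_u$, and let $A\ge X-R$ be integrable. Then for every $a>0$,*

$$\mathrm{CVaR}_a(R)\le\mathrm{CVaR}_{a/\eta}(X),\qquad\mathrm{CVaR}_a(X)\le\sum_{k\ge0}\mathrm{CVaR}_{a/\eta^k}(A).$$

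**Proof:** We have $E[A]\ge\sum_uE[M_u-R_u]\ge(1-\eta)E[X]$, so $X$ is integrable. Fix $\lambda\ge0$. Let $X_u=\sum_{w\ge u}M_w$, with $X_{n+1}=0$, and define

$$\theta_u=\frac{(X_u-\lambda)^+-(X_{u+1}-\lambda)^+}{M_u}\in[0,1],$$

with $\theta_u=0$ if $M_u=0$. This variable is $\mathcal G_u$-measurable. By telescoping,

$$\sum_u\theta_uM_u=(X-\lambda)^+,\qquad\sum_u(1-\theta_u)M_u\le\lambda.$$

The second relation gives $R\le\lambda+\sum_u\theta_uR_u$. The first then gives

$$E(R-\lambda)^+\le\sum_uE[\theta_uR_u]\le\eta\,E(X-\lambda)^+.$$

The first claim follows from (1). Since $X\le A+R$, subadditivity yields

$$\mathrm{CVaR}_a(X)\le\mathrm{CVaR}_a(A)+\mathrm{CVaR}_{a/\eta}(X).$$

We iterate this inequality. For large $k$ the remainder is $\eta^kE[X]/a$, which tends to zero. □

**Theorem 3.2 (Median levels)** *In any network of Section 2.2, let $\pi$ be a policy with finite expected cost, and let $S_v$ be a median of its position $y_v$ for each $v$. The following bounds hold for $\overline C(\mathbf S)$, and hence for $C(\mathbf S)$.*

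*(a) For every $a\in(0,1]$,*

$$\mathrm{CVaR}_a(\overline C(\mathbf S))\le\sum_{k\ge0}\mathrm{CVaR}_{2^ka}(C^\pi)\le\rho(a)\,\mathrm{CVaR}_a(C^\pi).$$

*(b) For every increasing convex disutility $f$,*

$$Ef(\overline C(\mathbf S))\le\int_0^1f\Big(\sum_{k\ge0}q_{C^\pi}(2^kr)\Big)dr.$$

*In particular, $\|\overline C(\mathbf S)\|_p\le\|C^\pi\|_p/(1-2^{-1/p})$ for $1\le p<\infty$.*

*(c) For every integrable random variable $W$ and every $a\in(0,1]$,*

$$\mathrm{CVaR}_a(W+\overline C(\mathbf S))\le\mathrm{CVaR}_a(W+C^\pi)+(\rho(a)-1)\,\mathrm{CVaR}_a(C^\pi).$$

**Proof:** (a) We divide the envelope cost among the nodes, so that the share of node $u$ depends only on $\xi_{>t(u)}$.

Call a pair $(v,z)$ with $0<z<H_v(\overline y_v)$ an *overage cell*. By (8), some $u\le v$ satisfies $d^*_{uv}<\infty$ and $H_v(S_u-d^*_{uv})>z$. Assign the cell to the *largest* such $u$. Let $m_u$ be the Lebesgue measure in $z$ of the cells assigned to $u$, summed over $v$. Then $\sum_um_u=\sum_vH_v(\overline y_v)$.

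Whether a pair $(v,z)$ is assigned to $u$ is determined by $H_v$ and by the lengths $d^*_{wv}$ with $u\le w\le v$. All of these are functions of $\xi_{>t(u)}$. Hence $m_u$ is measurable with respect to $\mathcal G_u=\sigma(\xi_{>t(u)})$.

Suppose that the position of $\pi$ satisfies $y_u\ge S_u$. By (9), every cell $(v,z)$ assigned to $u$ then satisfies

$$H_v(y_v)\ge H_v(y_u-d^*_{uv})\ge H_v(S_u-d^*_{uv})>z.$$

Thus $\pi$ pays for this cell too. Each cell is assigned only once, so

$$\sum_vH_v(y_v)\ge\sum_um_u1_{\{y_u\ge S_u\}}.\tag{10}$$

In the same way, assign each pair $(v,z)$ with $0<z<B_v(\underline y_v)$ to the largest $u\le v$ with $e^*_{uv}<\infty$ and $B_v(S_u+e^*_{uv})>z$. This gives $\mathcal G_u$-measurable shares $m'_u$ with

$$\sum_um'_u=\sum_vB_v(\underline y_v),\qquad\sum_vB_v(y_v)\ge\sum_um'_u1_{\{y_u\le S_u\}}.$$

Now set

$$M_u=m_u+m'_u,\qquad R_u=m_u1_{\{y_u<S_u\}}+m'_u1_{\{y_u>S_u\}}.$$

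The position $y_u$ is independent of $\mathcal G_u$ and has median $S_u$. Therefore $E[R_u\mid\mathcal G_u]\le M_u/2$. Moreover $X=\overline C(\mathbf S)$ and $C^\pi\ge X-R$. Lemma 3.1 with $\eta=1/2$ proves the first inequality, in fact for all $a>0$. The second follows from (3).

(b) By (2), the middle term in (a) is the $\mathrm{CVaR}_a$ of the variable whose decreasing quantile function is $\sum_kq_{C^\pi}(2^k\,\cdot)$. Theorem 2.1 gives the first claim. Minkowski's inequality gives the second, because the $k$-th summand has norm $2^{-k/p}\|C^\pi\|_p$.

(c) We have $W+\overline C(\mathbf S)\le(W+C^\pi)+R$. By Lemma 3.1 and (3),

$$\mathrm{CVaR}_a(R)\le\sum_{k\ge1}\mathrm{CVaR}_{2^ka}(C^\pi)\le(\rho(a)-1)\,\mathrm{CVaR}_a(C^\pi).$$

Subadditivity completes the proof. □

**Remarks:**

- The levels depend only on $\pi$. One basestock policy serves for all trimming factors, disutilities and cost functions at once.
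- The policy $\pi$ may coordinate the items and react to past losses. In the newsvendor model, the basestock policy manages each item separately.
- If profit is $-W-C$, as in [3], part (c) bounds the loss in trimmed profit.
- Suppose that the shocks are modulated by an observed finite Markov chain $\omega_t$, so that past and future are independent given $\omega_t$. The theorem then holds for state-dependent levels. Take conditional medians given $\omega_{t(u)}$, and add $\omega_{t(u)}$ to $\mathcal G_u$.

### 3.2 The Lower Bound

By (2), $\rho(a)$ is the $\mathrm{CVaR}_a$ of the number of tosses of a fair coin up to the first head. We build a network in which every basestock policy pays nearly this number, while an adaptive policy pays at most one.

**Theorem 3.3 (Exact price)** *For every $a\in(0,1]$, the price of basestock policies over the networks of Section 2.2, with general monotone overage and underage costs, equals $\rho(a)$.*

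**Proof:** The upper bound is Theorem 3.2(a). For the lower bound, fix an odd integer $K\ge3$. The horizon consists of $J$ independent blocks.

*One block.* Fair signs $\sigma_1,\dots,\sigma_{K^3}\in\{-1,1\}$ are revealed in turn. After $\sigma_s$ come the nodes $(i,s)$ for $1\le i\le K-1$, which have no constraints and no costs. We call $i$ the height and $s$ the layer.

The *backward path* of a node moves from $(i,s)$ to $(i+\sigma_s,s-1)$, and so on, until it reaches height $0$, height $K$ or layer $0$. The node is *up* if its path stops at height $K$, and *down* otherwise. This status is known when the node is decided. All nodes on one path have the same status.

The last shock of the block reveals a fair type $\pm$ and an independent uniform layer $s\in\{1,\dots,K^3\}$. The path of the block is the backward path of $(1,s)$ for type $+$, and of $(K-1,s)$ for type $-$. The block *succeeds* if its type is $+$ and its path is up, or if its type is $-$ and its path is down. It is *active* if no later block succeeds.

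*Costs.* At time $T$ each block has two further nodes, $c^+$ and $c^-$. Their costs are $H(y)=1_{\{y\ge1\}}$ and $B(y)=1_{\{y<1\}}$, respectively. The only constraints are these:

- If the block is active and of type $+$, then $y_{c^+}\ge y_u$ for every node $u$ on its path. If it also succeeds, then $y_{c^+}\ge1$.
- If the block is active and of type $-$, then $y_{c^-}\le y_u$ for every node $u$ on its path. If it also succeeds, then $y_{c^-}\le0$.

Whether a constraint from $u$ is present depends only on shocks revealed after $u$. The constant bounds are constraints from node $0$, which may depend on all shocks. Each node is constrained on at most one side. The instance therefore belongs to the model.

*An adaptive policy.* Choose $y=1$ at up nodes and $y=0$ at down nodes. Choose $y_{c^+}=0$ and $y_{c^-}=1$, except when an active successful block forces the opposite value. At most one block is both active and successful, so $0<\mathrm{OPT}_a\le1$.

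*Basestock policies.* Fix any levels. Call a node $(i,s)$ *high* if its level is at least $1$, and *low* otherwise. Say that a block is a *false alarm* if it does not succeed and its path contains a high node (type $+$) or a low node (type $-$). The policy pays at least one for every active block that succeeds or is a false alarm.

The heights along the path of a block follow a simple random walk, independent of the starting layer and cut off at layer $0$. The expected time for this walk to hit $\{0,K\}$ is $K-1$, so the cutoff matters with probability at most $K^{-2}$. By the gambler's ruin formula, the success probability $\tau$ satisfies

$$\tau\le K^{-1}+K^{-2}.$$

Let $f_i$ be the fraction of high nodes at height $i$ in the block. A walk started at $1$ hits $0$ with maximum height exactly $i\le K-1$ with probability $1/(i(i+1))$. Fix such a walk, and let $r$ be its duration. Since the starting layer is uniform, with probability at least $f_i-r/K^3$ the walk is not cut off and its first node of height $i$ is high.

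The symmetric argument applies to type $-$ and low nodes. The probability of a false alarm is therefore at least

$$\frac12\sum_{i=1}^{K-1}\Big[\frac{f_i}{i(i+1)}+\frac{1-f_i}{(K-i)(K-i+1)}\Big]-\frac1{K^2}.$$

Each bracket is at least $1/(j(j+1))$ with $j=\max(i,K-i)$. Each $j$ from $(K+1)/2$ to $K-1$ occurs twice. Whatever the levels, the probability is thus at least

$$\gamma:=\frac{K-1}{K(K+1)}-\frac1{K^2}.$$

Discard false alarms at random so that each block has one with probability exactly $\gamma$. Then read the independent blocks from last to first. This shows that, for each integer $k\ge0$,

$$\liminf_{J\to\infty}\ \inf_{\mathbf S}P(C(\mathbf S)>k)\ge\Big(\frac\gamma{\gamma+\tau}\Big)^k.$$

The lower limit of $\gamma/(\gamma+\tau)$ as $K\to\infty$ is at least $1/2$. The cost is integer-valued, so (2) and Fatou's lemma show that the price is at least $\sum_{k\ge0}\min(1,2^{-k}/a)$. □

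**Remark:** If levels must be integers, the same proof works with the linear costs $y^+$ and $(1-y)^+$. Section 5 gives lower bounds for linear costs and real levels.

## 4 The Data-Driven Problem

The median levels depend on an unknown optimal policy. However, Theorem 3.2 bounds the envelope cost, which by (8) is convex in $\mathbf S$ when costs are linear. We can therefore minimize it directly, with the linearization of the trimmed mean used in [3, 18].

Suppose that we have $N$ independent, fully observed trajectories of the shocks. Trajectory $k$ gives the values $d^k_{uv}$, $e^k_{uv}$ and $\Delta^k_v$. Consider the linear program

$$\begin{aligned}\min\quad&\phi+\frac1{aN}\sum_{k=1}^N\psi_k\\ \text{s.t.}\quad&\phi+\psi_k\ge\sum_v(h_vP_v^k+b_vZ_v^k),&&\forall k,\\ &P_v^k\ge\overline y_v^k-\Delta_v^k,\qquad Z_v^k\ge\Delta_v^k-\underline y_v^k,&&\forall k,v,\\ &\underline y_v^k\le S_v\le\overline y_v^k,&&\forall k,v,\\ &\overline y_v^k\ge\overline y_u^k-d^k_{uv},\qquad\underline y_v^k\le\underline y_u^k+e^k_{uv},&&\forall k,\ u<v,\\ &\phi,\ \psi_k,\ P_v^k,\ Z_v^k\ge0,\qquad\overline y_0^k=\underline y_0^k=0.\end{aligned}\tag{11}$$

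Constraints with infinite data are omitted. For the sample size we assume that some $\mu>0$ satisfies

$$\overline C(\mathbf S)\ge\mu\max_v|S_v-\Delta_v|\quad\text{for all }\mathbf S\text{ and all trajectories}.\tag{12}$$

Since $\underline y_v\le S_v\le\overline y_v$, this holds with $\mu=\min_v\min(h_v,b_v)$ when all rates are positive. Let $\kappa=\sum_v(h_v+b_v)/\mu$, which is at least $1$.

**Theorem 4.1 (Data-driven levels)** *Consider a network with linear costs, and let $a\in(0,1]$. Let $\widehat{\mathbf S}$ be the levels in an optimal solution of (11).*

*(a) $\widehat{\mathbf S}$ minimizes the sample $\mathrm{CVaR}_a$ of $\overline C(\mathbf S)$.*

*(b) Assume (12) and $\mathrm{OPT}_a<\infty$. Let $\epsilon,\delta\in(0,1)$ and*

$$N\ge\frac{288\kappa^2}{a^2\epsilon^2}\Big[(n+1)\ln\frac{49\kappa}{a\epsilon}+\ln\frac1\delta\Big].$$

*With probability at least $1-\delta$ over the data, the cost on a new trajectory satisfies*

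$$\mathrm{CVaR}_a(C(\widehat{\mathbf S}))\le(1+\epsilon)\min_{\mathbf S}\mathrm{CVaR}_a(\overline C(\mathbf S))\le(1+\epsilon)\rho(a)\,\mathrm{OPT}_a,$$

*where the left side is evaluated with $\widehat{\mathbf S}$ held fixed.*

**Proof:** (a) For fixed $\mathbf S$, the smallest feasible $\overline y^k$ and the largest feasible $\underline y^k$ are the envelopes (6). Minimizing over the remaining variables gives (1) for the empirical distribution.

(b) We use a standard covering argument [19], with (12) in place of a bound on demand. For $x=(\mathbf S,\phi)$ with $\phi\ge0$, let

$$g(x)=\phi+\frac1a(\overline C(\mathbf S)-\phi)^+.$$

Let $G$ be its expectation and $\widehat G$ its sample mean. By (8), $g$ is convex and $(2\kappa/a)$-Lipschitz for the norm $\|x\|=\max(\mu\|\mathbf S\|_\infty,|\phi|)$. The function $G$ is finite by Theorem 3.2 and this Lipschitz bound. We also have $g\ge\max(\phi,\overline C(\mathbf S))$, and (12) gives

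$$\mu\|\mathbf S-\mathbf S'\|_\infty\le\overline C(\mathbf S)+\overline C(\mathbf S').\tag{13}$$

Hence $G$ attains its minimum $V=\min_{\mathbf S}\mathrm{CVaR}_a(\overline C(\mathbf S))$ at some $x^*=(\mathbf S^*,\phi^*)$. If $V=0$, then almost surely (11) has value zero, and (13) forces $\widehat{\mathbf S}=\mathbf S^*$. We may thus assume $V>0$.

Taking expectations in (13) shows that $\{G\le2V\}$ is contained in

$$\mathcal X=\{x:\phi\ge0,\ \|x-x^*\|\le3V\}.$$

On $\mathcal X$ we have $|g(x)-g(x^*)|\le6\kappa V/a$. Define

$$\mathcal E(x)=\widehat G(x)-\widehat G(x^*)-G(x)+G(x^*).$$

By Hoeffding's inequality, each $x\in\mathcal X$ satisfies

$$P\big(\mathcal E(x)\le-\epsilon V/2\big)\le\exp\big(-Na^2\epsilon^2/(288\kappa^2)\big).$$

The set $\mathcal X$ has a net of radius $a\epsilon V/(16\kappa)$ with at most $(49\kappa/(a\epsilon))^{n+1}$ points, and $\mathcal E$ is $(4\kappa/a)$-Lipschitz. By a union bound, with probability at least $1-\delta$ we have $\mathcal E\ge-3\epsilon V/4$ throughout $\mathcal X$.

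Suppose that on this event the optimizer $\widehat x$ of (11) has $G(\widehat x)>(1+\epsilon)V$. Some $x$ between $x^*$ and $\widehat x$ then has $G(x)=(1+\epsilon)V$, and it lies in $\mathcal X$. Convexity gives $\widehat G(x)\le\widehat G(x^*)$, so $\mathcal E(x)\le-\epsilon V$. This is a contradiction. The two inequalities now follow from (1), (7) and Theorem 3.2(a). □

**Comparison with fixed orders:** In the newsvendor model, (11) has a constant number of variables and constraints per item, period and scenario, as does the multi-period program of [3]. No horizon-free guarantee is possible for fixed orders, however. Take $h=b=1$ and independent demands uniform on $\{0,2\}$. The basestock level $1$ costs exactly $T$. Under fixed orders, the expected absolute inventory in period $t$ is at least of order $\sqrt t$, so the trimmed cost is at least of order $T^{3/2}$.

**Comparison with the risk-neutral policy:** Since $E[C]\le\mathrm{CVaR}_a(C)\le E[C]/a$, a policy minimizing expected cost is within $1/a$ of $\mathrm{OPT}_a$. This is nearly tight in a single period. If demand is $1$ with probability $a<1$ and $0$ otherwise, and $h$ is slightly above $ab/(1-a)$, that policy orders nothing and loses a factor of nearly $(1-a)/a$ or more. We have $\rho(a)<1/a$ exactly when $a<1/4$. For milder trimming, the risk-neutral optimum has at least as good a guarantee whenever it can be computed.

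## 5 Newsvendor Models and Extensions

We now show that the price grows without bound in ordinary newsvendor models, and we identify its order. We then extend the upper bound to supply chains.

### 5.1 Items with Capacities

**Theorem 5.1 (Capacitated items)** *Consider the multi-item model (5) with time-varying capacities, linear costs and arbitrary dependence within each period. Its price lies between $\frac12\log_2(1/a)$ and $\log_2(4/a)$.*

**Proof:** Only the lower bound needs proof. Let $m=\lfloor\log_2(2/a)\rfloor$. There are $m$ items, with zero initial stock and $h=b=1$. Let $\sigma_1,\dots,\sigma_m$ be independent fair bits, and set $\sigma_0=0$.

Item $i$ has demand $2\sigma_i$ in period $i$, demand $\sigma_t$ in periods $i<t\le m$, and no other demand. Its capacity is $1$ in periods $1,\dots,m+1$. These are followed by $G$ idle periods with no demand and no capacity.

Consider the policy that keeps item $i$ at zero before period $i$, chooses $y_{ii}=\sigma_{i-1}$, and uses basestock level $0$ afterward.

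- If $y_{ii}=1$, the final position is $1$ when $\sigma_i=\dots=\sigma_m=0$, and $0$ otherwise.
- If $y_{ii}=0$, the final position is $-1$ when $\sigma_i=\dots=\sigma_m=1$, and $0$ otherwise.

Item $i$ thus ends away from zero only if $\sigma_{i-1}\ne\sigma_i=\dots=\sigma_m$. This holds for at most one $i$, so the cost is at most $G+2m(m+1)$.

Under a basestock policy, $y_{ii}$ is a constant $z_i$. If all bits are $0$, item $i$ ends at or above $z_i$. If all bits are $1$, it ends at or below $z_i-1$. These two equally likely outcomes have total probability $2^{1-m}\ge a$. Their average cost is at least

$$\frac G2\sum_i\big[z_i^++(1-z_i)^+\big]\ge\frac{Gm}2.$$

Let $G\to\infty$ and use $m>\log_2(1/a)$. □

### 5.2 Items without Capacities

Without capacities, the shortage part of the envelope is a sum of independent terms when all demands are independent. Its tail is then of Poisson type, as in the sharp form of Rosenthal's inequality [13].

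**Theorem 5.2 (Uncapacitated items)** *Consider the model (5) with linear costs, no capacities and no lead times. Assume that demands are independent across both items and periods, and let $L=\ln(1/a)$.*

*(a) For $L\ge4$ and any number of items,*

$$\inf_{\mathbf S}\mathrm{CVaR}_a(\overline C(\mathbf S))\le\Big(\frac{6L}{\ln L}+\sqrt L+3\Big)\mathrm{OPT}_a.$$

*(b) As $a\to0$, the price is $\Omega(L/\ln L)$ already for one item with constant holding and shortage rates.*

**Proof:** (a) Fix a policy $\pi$, and take any finite $V>0$ with $V\ge\mathrm{CVaR}_a(C^\pi)$. Let $\eta=L^{-1/2}$, and choose $S_v$ so that

$$P(y_v<S_v)\le\eta\le P(y_v\le S_v).$$

Apply Lemma 3.1 to (10), with $M_u=m_u$ and $R_u=m_u1_{\{y_u<S_u\}}$. The overage part of $\overline C(\mathbf S)$ has $\mathrm{CVaR}_a$ at most

$$V\sum_{k\ge0}\min(1,\eta^k/a)\le V\Big(\frac{2L}{\ln L}+3\Big).$$

Since $\underline y_v=S_v$, the underage part is the sum of the independent variables $X_v=b_v(D_v-S_v)^+$. We have $C^\pi\ge\sum_vX_v1_{\{y_v\le S_v\}}$, and each indicator is independent of its own $X_v$. By (1), $E(C^\pi-V)^+\le aV$. The function $(x-V)^+$ is superadditive on $x\ge0$, so

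$$\sum_vE[X_v]\le V/\eta,\qquad\sum_vE(X_v-V)^+\le aV/\eta.$$

The second bound shows that $\sum_v(X_v-V)^+$ has $\mathrm{CVaR}_a$ at most $V\sqrt L$.

Let $Y=\sum_v\min(X_v/V,1)$. Independence and the first bound give $\ln Ee^{\theta Y}\le(e^\theta-1)/\eta$ for $\theta>0$. Jensen's inequality on the worst fraction $a$ of outcomes gives

$$\mathrm{CVaR}_a(Y)\le\frac{\ln Ee^{\theta Y}+L}\theta.$$

With $e^\theta=\sqrt L$ this is at most $4L/\ln L$. Adding the three contributions and taking the infimum over $\pi$ and $V$ proves (a).

(b) Let $m$ be the largest integer with $m^{4m}\le1/(2a)$. Then $m=\Theta(L/\ln L)$, and we may assume $m\ge2$. Set $b=1$, $h=1/(10m)$ and the initial stock to zero. The horizon has $2m$ cycles, each with the following independent demands:

1. demand $2$ (a *spike*) with probability $m^{-2}$, and $0$ otherwise;
2. demand $0$ with probability $a/(2m)$, and $1$ otherwise;
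3. demand $1$;
4. no demand for $10m^2$ periods;
5. demand $2$.

Holding one unit through the idle periods costs $m$.

An adaptive policy uses the levels $(0,1,1,0,\dots,0,2)$ up to and including the cycle of the first spike. It uses $(2,1,1,0,\dots,0,2)$ in later cycles. Its shortage cost is at most $2$. Its holding cost per cycle is at most $5h$, plus $m$ in a later cycle whose first two demands vanish.

The total cost is thus at most $3+mF$, where $F$ counts these cycles. We have

$$E[F]\le2m\cdot\frac2m\cdot\frac a{2m}=\frac{2a}m,$$

so $\mathrm{OPT}_a\le5$.

Now fix a basestock policy. Its positions are nonincreasing in past demands. Let $z_j$ be its position in the first period of cycle $j$ on the event that all demands take their largest values. This event has probability at least $m^{-4m}(1-a)\ge a$.

If $z_j<3/2$ in at least $m$ cycles, the cost on this event is at least $m/2$, and so is the trimmed cost.

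Otherwise there are $m$ cycles whose first position is at least $3/2$ on every trajectory. With probability at least $1-e^{-3a/8}\ge a/4$, the first two demands vanish in one of them. Half a unit is then held through the idle periods, at cost $m/2$. The trimmed cost is therefore at least $m/8$.

In both cases the ratio to $\mathrm{OPT}_a$ is at least $m/40$. □

Part (a) bounds the envelope cost. Under the assumptions of Theorem 4.1(b), the program (11) therefore attains this smaller order without modification.

### 5.3 Multiple Echelons

Let each product be made in a serial or assembly system with stage capacities. Stage $0$ faces the backlogged demand, and stage $j$ has cumulative lead time $\ell_j$. Let $Y_{js}$ be the cumulative amount released by stage $j$ in time to reach the customer by period $s$. It is chosen after observing the first $t=(s-1-\ell_j)^+$ shocks. With $Y_{j0}=0$, the constraints are

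$$Y_{j,s-1}\le Y_{js}\le Y_{j,s-1}+U_{js},\qquad Y_{js}\le Y_{is}\ \text{ for each supplier }i\text{ of }j.$$

Write $\mathcal D_s$ for cumulative demand. With echelon holding rates $h_j>0$ and backlog rate $b>0$, the cost attributed to period $s$, net of unavoidable transit costs, is

$$\sum_jh_j\big(Y_{js}-\min(Y_{0s},\mathcal D_s)\big)+b(\mathcal D_s-Y_{0s})^+.\tag{14}$$

**Corollary 5.3 (Supply chains)** *Assume independent periods, and let $\beta$ be the largest value of $\sum_{j\ne0}h_j/b$ over the products. For the cost (14), the price of echelon basestock policies is at most $(1+\beta)\rho(a)$. If $\mathrm{OPT}_a<\infty$, the program (11) attains this factor up to $1+\epsilon$, with the sample size and confidence of Theorem 4.1.*

**Proof:** Use the echelon positions $y_{js}=Y_{js}-\mathcal D_t$ and set $\Delta_{js}=\mathcal D_s-\mathcal D_t$. Order the nodes by $t$, then by $s$, then with suppliers first. The constraints take the form (4), and releasing nothing is always feasible.

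Since $Y_{js}\ge Y_{0s}$,

$$(Y_{js}-\mathcal D_s)^+\le Y_{js}-\min(Y_{0s},\mathcal D_s)\le(Y_{js}-\mathcal D_s)^++(\mathcal D_s-Y_{0s})^+,$$

with equality on the left for $j=0$. Consider the linear cost with overage rates $h_j$, and with underage rate $b$ at stage $0$ only. The cost (14) lies between this linear cost and $1+\beta$ times it. Theorem 3.2 gives the first claim.

The supplier constraints in (6) give $\Delta_{0s}-\underline y_{0s}\ge\Delta_{js}-S_{js}$. Thus (12) holds with $\mu$ equal to the smallest of the rates $h_j$ and $b$, and Theorem 4.1 applies. □

## 6 Conclusions

With independent periods and constraints on differences of stock positions, basestock policies lose at most the factor $\rho(a)\le\log_2(4/a)$ in trimmed cost. This factor is exact for general monotone overage and underage costs, and it does not grow with the horizon or the number of items. For linear costs with positive rates, one linear program on historical trajectories attains it up to sampling error. The trimming approach of [3] thus extends to policies that react to demand, with a guarantee against the fully adaptive optimum.

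For linear costs and real levels, our bounds on the leading constant differ by a factor of two. Closing this gap is open, as is the treatment of shared budgets and fixed ordering costs.
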